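# A Short Proof of Root-n Inference on Budget-Constrained Welfare, with a Corrected Centering

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharya and Dupas estimate the welfare from a budget-constrained treatment rule by a smoothed kernel plug-in. Their main theorem says that this estimator is consistent and asymptotically linear. This paper gives a short proof, based on one Taylor expansion of a Lagrangian, which needs no limit law for the treatment threshold. Under the smoothness, overlap, moment and bandwidth conditions used in the original proof, it yields consistency and the expansion around optimal welfare. The printed theorem needs two corrections. Its expansion omits a term. Also, its centering, the expected welfare of the estimated rule, is valid exactly when the expected budget overrun, valued at the shadow price, is $o(n^{-1/2})$. Two examples show that the original conditions do not ensure this. It does hold if the margin of treatment is geometrically regular, the regression kernel is suitably Lipschitz, and its bandwidth is not too small.

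## 1 Introduction

A planner who can afford to treat only part of a population does best by ranking people on their conditional average treatment effect and treating from the top. When the ranking is estimated from an experiment, the planner needs a confidence interval for the welfare it will deliver. Theorem 2 of Bhattacharya and Dupas (2011, henceforth BD) supplies one for a ranking estimated by kernel regression. References below are to the July 2011 working paper; I have not compared it with the journal version.

BD first derive the limit law of the estimated threshold. They insert its expansion into a six-term expansion of the welfare estimator, where the slowly converging terms cancel. The argument uses uniform convergence of estimated regressions, distribution functions and densities, together with three U-statistic projections.

The present proof makes the cancellation before expanding anything. The sample budget equation turns the estimator into a Lagrangian that is nearly flat in the threshold. Pointwise moment bounds, one Taylor expansion and one U-statistic variance then give the expansion around optimal welfare, under the conditions BD use.

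The theorem as printed is false in two respects. One is a dropped term, which BD's appendix does contain. The other is the claim that the expected welfare of the estimated rule is within $o(n^{-1/2})$ of the optimum. I characterize when this claim holds and prove it under two extra conditions, one on the margin of treatment and one on the kernel and bandwidth. Examples show that neither extra condition can simply be deleted.

I know of no other proof for BD's estimator. Later work changes the estimator or the problem. Luedtke and van der Laan (2016) and Qiu, Carone and Luedtke (2022) obtain the efficient influence function and study targeted estimators. Kallus (2023) treats the closely related conditional value at risk by cross-fitting and debiasing, taking first-stage rates as given. Feng, Hong and Nekipelov (2026) analyze constrained plug-in estimators by geometric measure theory, assuming a Donsker condition and weak convergence of the first stage. Chen, Chen and Gao (2025) and Whitehouse et al. (2026) have no budget constraint.

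Several ideas below are borrowed. The Lagrangian form is that of Rockafellar and Uryasev (2000), and its insensitivity to the threshold is central in Kallus (2023). Whitehouse et al. (2026) expand a smoothed maximum much like the one that appears here. Lemma 1 is the projection argument of Powell, Stock and Stoker (1989) and Newey and McFadden (1994), with discontinuous weights handled in $L^2$, as they are also in Owusu (2026). The bound on welfare loss is a margin argument as in Audibert and Tsybakov (2007).

Sections 2 to 4 define the problem, the rule and the estimator. Section 5 states the results and Section 6 concludes. Conditions and proofs are in the appendix. Throughout, $u^+:=\max(u,0)$, $\|V\|_k:=(E|V|^k)^{1/k}$, and $\Phi$ is the standard normal c.d.f.

## 2 Set-up

**The data:** An observation is $Z=(X,D,Y)$, with a binary treatment $D$ and outcome $Y=DY_1+(1-D)Y_0$. The covariate $X$ has $p\ge1$ continuous coordinates. It may also have discrete ones, whose values are called cells. Integrals $dx$ include a sum over cells, derivatives refer to the continuous coordinates, and $f$ is the density of $X$. For $d=0,1$ put
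$$\beta_d(x):=E(Y_d|X=x),\qquad e_d(x):=\Pr(D=d|X=x),\qquad \beta:=\beta_1-\beta_0 .$$

**Fixed trimming:** BD restrict assignment to a compact set $\mathcal X$ inside the support of $X$, but leave the trimming indicator $T:=1\{X\in\mathcal X\}$ out of their notation. Here it is built into the averages
$$P\phi:=E[T\phi(Z)],\qquad P_n\phi:=\frac1n\sum_{i=1}^nT_i\phi(Z_i).$$

**The assignment problem:** A share $c\in(0,1)$ of the population in $\mathcal X$ is to be treated. The threshold $\gamma$ solves $P[1\{\beta\ge\gamma\}-c]=0$. Write $b:=\beta-\gamma$, so that the optimal rule is $a:=1\{b\ge0\}$. Its welfare is
$$\rho:=P[\beta_0+a\beta]=P[\beta_0+c\gamma+b^+].\tag{1}$$

## 3 Sample-based rule

Given estimates $\hat\beta$ and $\hat\gamma$, a new applicant with covariate $x$ is treated if $\hat\beta(x)\ge\hat\gamma$. The expected welfare of this rule and its expected budget overrun are
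$$\rho_n:=\int_{\mathcal X}\big[\beta_0(x)+\beta(x)\Pr\{\hat\beta(x)\ge\hat\gamma\}\big]f(x)\,dx,$$
$$g_n:=\int_{\mathcal X}\big[\Pr\{\hat\beta(x)\ge\hat\gamma\}-c\big]f(x)\,dx .$$
BD mention unsmoothed thresholds when introducing the rule. The proof of their Theorem 2 uses the smoothed threshold defined next, and so does this paper.

## 4 Estimation

Let $K$ and $L$ be kernels with bandwidths $\omega=\omega_n$ and $h=h_n$. Set $K_\omega(x'-x):=\omega^{-p}K((x'-x)/\omega)$ when $x'$ and $x$ share a cell, and zero otherwise. Define
$$\hat\pi_d(x):=\frac1n\sum_jK_\omega(X_j-x)1\{D_j=d\},\qquad \hat\mu_d(x):=\frac1n\sum_jK_\omega(X_j-x)1\{D_j=d\}Y_j .$$
These estimate $\pi_d:=fe_d$ and $\mu_d:=\pi_d\beta_d$. Put $\hat\beta_d:=\hat\mu_d/\hat\pi_d$ (zero if the denominator vanishes) and $\hat\beta:=\hat\beta_1-\hat\beta_0$. Inside $P_n$, the estimates at $X_i$ are computed from the other $n-1$ observations.

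Let $S(u):=\int_{-\infty}^{u/h}L(z)\,dz$. Since $L$ is symmetric, BD's equations (6) read
$$P_n[S(\hat\beta-\hat\gamma)-c]=0,\qquad \hat\rho:=P_n[\hat\beta_0+\hat\beta\,S(\hat\beta-\hat\gamma)].\tag{2}$$
The first equation has a root by continuity. It may have several when $L$ takes negative values, and $\hat\gamma$ can be any measurable choice.

**Lagrangian form:** Put $G(u):=uS(u)$. Subtracting $\hat\gamma$ times the first equation in (2) from the second gives an exact counterpart of (1):
$$\hat\rho=P_n[\hat\beta_0+c\hat\gamma+G(\hat\beta-\hat\gamma)].\tag{3}$$

## 5 Large sample theory

Conditions H1–H5 in the appendix are conditions that BD use. They ask for random assignment with overlap, smooth regressions, fourth moments, a bounded density for $\beta(X)$ that is smooth and positive near $\gamma$, and suitable kernels and bandwidths. Conditions H6 and H7 are additional. H6 asks that the margin $\{\beta=\gamma\}$ be a regular level set, transversal to the boundary of $\mathcal X$. H7 asks that $K$ be Lipschitz with a decaying gradient, and that $\sqrt n\,\omega^{p+1}/\ln n\to\infty$.

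Define
$$\eta_d:=\frac{1\{D=d\}\{Y-\beta_d(X)\}}{e_d(X)},\qquad \chi:=\beta_0+c\gamma+b^++a\eta_1+(1-a)\eta_0 .$$

**Theorem 1**

*(i) Under H1–H4, $\hat\rho-\rho=o_p(1)$ and $\hat\rho-\rho_n=o_p(1)$.*

*(ii) Under H1–H5,*
$$\sqrt n(\hat\rho-\rho)=\frac1{\sqrt n}\sum_{i=1}^n(T_i\chi_i-\rho)+o_p(1)\xrightarrow{d}N\big(0,Var(T\chi)\big),\tag{4}$$
$$\rho_n-\rho=\gamma g_n+o(n^{-1/2}).\tag{5}$$
*Hence $\sqrt n(\hat\rho-\rho_n)$ has the expansion in (4) if and only if $\gamma g_n=o(n^{-1/2})$.*

*(iii) Under H1–H7, $g_n=o(n^{-1/2})$, and so $\sqrt n(\hat\rho-\rho_n)$ has the expansion in (4).*

**Proof.** Appendix. ■

The proof of (4) expands $G$ in (3) around $b$. The coefficient of $\hat\gamma-\gamma$ is $P_n[c-G'(b)]$, which is already $O_p(n^{-1/2})$. For this reason BD's Theorem 1, on the distribution of $\hat\gamma$, is never needed.

**The omitted term:** Suppress $T$, as BD do. Their $\psi$ is
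$$\psi=\gamma(a-c)+(1-a)\beta-E[(1-a)\beta]+(1-a)(\eta_1-\eta_0),$$
and therefore
$$\chi-\rho=\eta_1-\psi+\{\beta_1(X)-E\beta_1(X)\}.$$
Their display (7) has only $\eta_1-\psi$. The average of the term in braces appears in their appendix as $D_{2n}$. It is not negligible unless $\beta_1$ is constant.

**The centering:** BD's equation (45) asserts that $\rho_n-\rho=o(n^{-1/2})$. Its derivation takes $n^{1/2-\alpha}\int_0^{An^\alpha}\Phi(-u)\,du$ to vanish for some $0<\alpha<1/2$, but this sequence diverges. The assertion itself can fail.

**Proposition 1** *There are two designs satisfying H1–H5 and BD's listed conditions in which $\sqrt n(\rho_n-\rho)\to\infty$, so that $\sqrt n(\hat\rho-\rho_n)\to-\infty$ in probability. One also satisfies H6, and the other also satisfies H7.*

**Proof.** Appendix. ■

**The additional conditions:** BD recommend $\omega=n^{-\theta}$ with $p\theta<1/4$. This implies the rate in H7.

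If $\mathcal X$ has a Lipschitz boundary, H6 holds whenever the margin lies in the interior of $\mathcal X$ and $\nabla\beta\neq0$ on it. The vector field required in H6 can then be taken as $\mathrm{dist}(x,\partial\mathcal X)\nabla\beta(x)$.

BD's application has one continuous covariate. In that case, if $\mathcal X$ consists of finitely many intervals, the bounded density of $\beta(X)$ already forces $\beta'\ne0$. Then H6 says only that $\beta\neq\gamma$ at the trimming endpoints.

## 6 Conclusion

Under the conditions BD use, the expansion of their estimator around optimal welfare follows from the identity (3) and two short lemmas. Inference on the expected welfare of the estimated rule also requires that the value of its expected budget overrun be $o(n^{-1/2})$. This can fail when outcomes are noisier on one side of the margin than on the other. H6 and H7 are sufficient to prevent the failure, though I do not claim that they are necessary.

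## 7 Appendix

### 7.1 Proofs under the original conditions

Put $s:=(n\omega^p)^{-1/2}$. Inequalities are for large $n$. The letter $C$ denotes positive constants that depend on neither $n$ nor $x\in\mathcal X$. BD's labels are given in brackets.

**H1** [A0]. The sample is i.i.d., and $D$ is independent of $(Y_0,Y_1)$ given $X$.

**H2** [A1, A2, B5, B7]. The set $\mathcal X$ is compact and meets finitely many cells. The functions $f(x)$ and $E(Y^4|X=x)f(x)$ are bounded. For some integer $q>p$, $\pi_d$ and $\mu_d$ have $q$ bounded derivatives near $\mathcal X$, and $\pi_d\ge2\epsilon>0$ on $\mathcal X$. Under $P$, $b$ has a bounded density $f_b$. Near $0$, this density is positive and $r-1$ times continuously differentiable, where $r\ge2$.

**H3** [A3, B3, B9]. $K$ is bounded, of order $q$, and $\int(1+|u|^q)|K(u)|\,du<\infty$. $L$ is Lipschitz, symmetric, supported on $[-1,1]$, and of order $r$. A kernel of order $k$ integrates to one and has zero moments of degrees $1,\dots,k-1$.

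**H4** [A3, B4(i)]. $\omega\to0$, $h\to0$, $\sqrt n\,\omega^q\to0$, $\sqrt n\,s^2\ln n\to0$ and $\liminf nh^4>0$.

**H5** [B4(ii), B12]. $\sqrt n\,s^2/h^2\to0$ and $\sqrt n\,h^r\to0$.

H2 spells out some requirements that BD use without listing. Their kernel calculations need overlap, a bounded $f$, and smoothness of $\pi_d$ as well as $\mu_d$ around $\mathcal X$. The proof of their Lemma 1 invokes the upper bound on $f_b$.

**Kernel averages:** The functions $\pi_d$ and $\mu_d$ are bounded everywhere and smooth near $\mathcal X$. So at any point $x+y$ they are within $C|y|^q$ of their Taylor polynomials of degree $q-1$ at $x\in\mathcal X$. By H3, $\hat\pi_d(x)$ and $\hat\mu_d(x)$ therefore have bias at most $C\omega^q\le Cs$. Their summands have second moments at most $C\omega^{-p}$ and fourth moments at most $C\omega^{-3p}$. Expanding the fourth power of a centered sum gives
$$\|\hat\pi_d(x)-\pi_d(x)\|_4+\|\hat\mu_d(x)-\mu_d(x)\|_4\le Cs.\tag{6}$$

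The summands of $\hat\pi_d$ are bounded by $C\omega^{-p}$, so Bernstein's inequality gives $\Pr\{\hat\pi_d(x)<\epsilon\}\le e^{-n\omega^p/C}\le n^{-2}$. We may therefore replace $\hat\beta_d$ everywhere by $\beta_d+\Delta_d$, where
$$\Delta_d:=\frac{N_d}{\max(\hat\pi_d,\epsilon)},\qquad N_d:=\hat\mu_d-\beta_d\hat\pi_d=(\hat\mu_d-\mu_d)-\beta_d(\hat\pi_d-\pi_d).$$
By a union bound, this changes $(\hat\gamma,\hat\rho)$ with probability $O(1/n)$, and changes $\rho_n$ and $g_n$ by $O(1/n)$. Write $\Delta:=\Delta_1-\Delta_0$. Because observation $i$ is left out, bounds at a fixed $x$ also hold at $X_i$, conditionally on $X_i$.

**Lemma 1** *Assume H1–H4.*

*(a) $\|\Delta_d(x)\|_4\le Cs$, and $|E\Delta_d(x)|\le C(\omega^q+s^2)=o(n^{-1/2})$.*

*(b) If $w_n$ are nonrandom, uniformly bounded functions converging to $w$ a.e. on $\mathcal X$, then $P_n[w_n\Delta_d]=P_n[w\eta_d]+o_p(n^{-1/2})$.*

**Proof.** We have $|EN_d|\le C\omega^q$ and $\|N_d\|_4\le Cs$. Also $|\Delta_d-N_d/\pi_d|\le C|N_d||\hat\pi_d-\pi_d|$, which has mean at most $Cs^2$ by (6). This proves (a), and lets us replace $\Delta_d$ by $N_d/\pi_d$ in (b).

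Now $P_n[w_nN_d/\pi_d-w\eta_d]$ is the average over pairs $i\ne j$ of
$$k(Z_i,Z_j):=\frac{T_iw_n(X_i)}{\pi_d(X_i)}K_\omega(X_j-X_i)1\{D_j=d\}\{Y_j-\beta_d(X_i)\}-T_jw(X_j)\eta_{d,j}.$$
Write $k=k(Z_1,Z_2)$. By Hoeffding's (1948) variance formula, $n$ times the second moment of such an average is at most
$$n(Ek)^2+C\big\{\|E(k|Z_1)\|_2^2+\|E(k|Z_2)\|_2^2+\|k\|_2^2/n\big\}.$$
Here $|E(k|Z_1)|\le C\omega^q=o(n^{-1/2})$ and $\|k\|_2^2\le C\omega^{-p}=o(n)$. This leaves only $E(k|Z_2)$. With $m_n:=Tw_n/e_d$ and $m:=Tw/e_d$, it equals
$$1\{D_2=d\}\Big[Y_2\,\big(K_\omega*m_n-m\big)(X_2)-\big(K_\omega*(m_n\beta_d)-m\beta_d\big)(X_2)\Big].$$
By dominated convergence, $m_n\to m$ in $L^2(dx)$. Convolution with $K_\omega$ has norm at most $\int|K|$ on $L^2(dx)$ and converges strongly to the identity. So both differences tend to zero in $L^2(dx)$. Since $E(1+Y^2|X=x)f(x)$ is bounded, $\|E(k|Z_2)\|_2\to0$. ■

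**The smoother:** By H3, $S'$ vanishes outside $(-h,h)$, is bounded by $C/h$, and has Lipschitz constant $C/h^2$. The derivative $G'(u)=S(u)+uS'(u)$ is bounded by $C$, has Lipschitz constant $C/h$, and equals $1\{u\ge0\}$ for $|u|\ge h$. Also $|G(u)-u^+|\le Ch$.

Let $M(u):=P[1\{b\ge u\}-c]$, so that $M(0)=0$. From $S(u)=\int L(z)1\{u\ge hz\}\,dz$ we get
$$\begin{aligned}
P[S(b-u)-c]&=\int L(z)M(u+hz)\,dz=M(u)+O(h^r),\\
P[bS'(b)]&=\int L(z)\,hz\,f_b(hz)\,dz=O(h^r),\\
P[G(b)-b^+]&=-\int L(z)\int_0^{hz}yf_b(y)\,dy\,dz=O(h^r).
\end{aligned}\tag{7}$$
Each estimate follows from Taylor's formula and the order of $L$. The first is uniform for $u$ near $0$. For all other $u$ it holds with error $O(h)$, because $M$ is Lipschitz.

Let $\tau:=\hat\gamma-\gamma$, and let $t$ be $\tau$ truncated to $[-1,1]$. Note that $\Pr(t\neq\tau)\le Et^2$.

**Lemma 2** *Under H1–H4, $Et^2\le C(s^2+s^4/h^4+h^{2r})\to0$. Under H1–H5, $Et^2\le Cs^2$.*

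**Proof.** Define $M_n$ as $M$ with $P_n$ in place of $P$. Put $\kappa:=\sup_u|M_n(u)-M(u)|$ and $Q:=P_n\Delta^2/h^2$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) says that an empirical c.d.f. has uniform error above $y$ with probability at most $2e^{-2ny^2}$. Apply it to the variable equal to $b$ on $\mathcal X$ and to a constant below the range of $b$ elsewhere. This gives $\Pr(\kappa>y)\le2e^{-ny^2/2}$. Hence $E\kappa^2$ and $\Pr(\kappa>h)$ are at most $C/n\le Cs^2$.

The function $M$ is monotone with $M'(0)<0$, so $|M(\tau)|\ge|t|/C$. Use the first line of (7), and then expand the budget equation $P_n[S(b-\tau+\Delta)-c]=0$ in $\Delta$:
$$|t|/C-C(h^r+\kappa)\le\big|P_n[S(b-\tau)-c]\big|\le P_n|S'(b-\tau)\Delta|+CQ .$$

Suppose $\kappa\le h$. Every interval of length $2h$ then has $P_n$-mass at most $Ch$ for $b$, so $P_n|S'(b-\tau)|\le C$. Moreover $|S'(b-\tau)|\le|S'(b)|+C|t|/h^2$. By Cauchy–Schwarz,
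$$\big(P_n|S'(b-\tau)\Delta|\big)^2\le CP_n\big[|S'(b)|\Delta^2\big]+C|t|Q .$$
Combine the two displays, and absorb the last term by $C|t|Q\le t^2/2+C^2Q^2/2$. On $\{\kappa\le h\}$ this yields
$$t^2\le C\big(P_n[|S'(b)|\Delta^2]+Q^2+\kappa^2+h^{2r}\big).$$
By Lemma 1(a), the first term has mean at most $Cs^2P|S'(b)|\le Cs^2$, and $EQ^2\le Cs^4/h^4$. This proves the bound. H4 gives $s/h\to0$. H5 gives $s^4/h^4+h^{2r}=o(1/n)=o(s^2)$. ■

**Theorem 1, parts (i) and (ii):**

**Proof. Step 1 (consistency).** Since $G'$ is bounded and $|G(u)-u^+|\le Ch$, identity (3) gives
$$\big|\hat\rho-P_n[\beta_0+c\gamma+b^+]\big|\le C\big(P_n|\Delta_0|+P_n|\Delta_1|+|\tau|+h\big).$$
Under H1–H4 the right side is $o_p(1)$ by the two lemmas. So $\hat\rho-\rho=o_p(1)$ by (1) and the law of large numbers.

**Step 2 (the expansion).** Add H5. Expanding $G$ in (3) around $b$,
$$\begin{aligned}
\hat\rho={}&P_n[\beta_0+c\gamma+G(b)]+P_n\big[G'(b)\Delta_1+\{1-G'(b)\}\Delta_0\big]\\
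&+\tau P_n[c-G'(b)]+O\big(P_n(\Delta-\tau)^2/h\big).
\end{aligned}$$
Take the four terms in order.

- By (7), $P_n[G(b)-b^+]$ has mean $O(h^r)$, and its variance is $O(h^2/n)$. So the first term is $P_n[\beta_0+c\gamma+b^+]+o_p(n^{-1/2})$.
- The weight $G'(b)$ is bounded and tends to $a$ off the null set $\{b=0\}$. By Lemma 1(b), the second term is $P_n[a\eta_1+(1-a)\eta_0]+o_p(n^{-1/2})$.
- By (7), $P_n[c-G'(b)]$ has mean $O(h^r)$, and its variance is $O(1/n)$. As $\tau=o_p(1)$, the third term is $o_p(n^{-1/2})$.
- By the two lemmas, the remainder is $O_p(s^2/h)=o_p(n^{-1/2})$.

Thus $\hat\rho=P_n\chi+o_p(n^{-1/2})$. Since $T\chi$ has mean $\rho$ and finite variance, (4) follows.

**Step 3 (the centering).** For $x\in\mathcal X$ put
$$R(x):=\Delta(x)-t,\qquad I(x):=1\{b(x)+R(x)\ge0\}-a(x).$$
The estimated rule is $a+I$ unless $t\ne\tau$. Since $\beta=\gamma+b$,
$$g_n=P[EI]+O(Et^2),\qquad \rho_n-\rho=\gamma g_n+P[b\,EI]+O(Et^2),\tag{8}$$
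where $E$ averages over the sample at fixed $x$. If $I\ne0$ then $|b|\le|R|$. By Chebyshev's inequality,
$$E|I(x)|\le\min\{1,\;C(s^2+Et^2)/b(x)^2\}.\tag{9}$$
Under H1–H4, dominated convergence in (8) gives $\rho_n\to\rho$, which completes (i). Under H5 we have $Et^2\le Cs^2$. As $b$ and $f_b$ are bounded,
$$|P[b\,EI]|\le C\int_0^Cu\min(1,s^2/u^2)\,du\le Cs^2\ln n=o(n^{-1/2}).$$
This proves (5). ■

### 7.2 The budget overrun

**Additional conditions:**

**H6.** In each cell, $\mathcal X$ is the closure of a bounded open set with Lipschitz boundary. There is a Lipschitz vector field $v$ on $\mathcal X$, with zero normal component a.e. on $\partial\mathcal X$, such that $v\cdot\nabla\beta>0$ wherever $\beta=\gamma$.

**H7.** $K$ is Lipschitz, $\int(1+|u|^q)|\nabla K(u)|\,du<\infty$, and $\sqrt n\,\omega^{p+1}/\ln n\to\infty$.

The term $\Lambda$ below is the level-set derivative of Chernozhukov, Fernández-Val and Luo (2018) and Feng, Hong and Nekipelov (2026). Obtaining it from the divergence theorem gives a remainder that pointwise moments control.

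**Theorem 1, part (iii):**

**Proof. Step 4 (the mean of $R$).** This step uses only H1–H5. The quantity $P_n[S(b+R)-c]$ is bounded, and it is zero unless $t\neq\tau$, in which case $t^2=1$. So its absolute value is at most $Ct^2$. Expanding $S$ around $b$,
$$t\,PS'(b)=P_n[S(b)-c]+P_n[S'(b)\Delta]+\xi_n,\tag{10}$$
where $|\xi_n|\le C(P_n\Delta^2+t^2)/h^2+|t|\,|(P_n-P)S'(b)|$. By the lemmas,
$$E|\xi_n|\le Cs^2/h^2+Cs/(h\sqrt n)=o(n^{-1/2}).$$
The other two terms on the right of (10) have means $o(n^{-1/2})$, by (7) and Lemma 1(a). Since $PS'(b)\to f_b(0)>0$, we get $Et=o(n^{-1/2})$. Hence
$$\sup_{x\in\mathcal X}|ER(x)|=o(n^{-1/2}).\tag{11}$$

**Step 5 (the gradient of $R$).** By H7, the argument for (6) applies with $\omega^{-1}\nabla K$ in place of $K$. Integrating the Taylor polynomial by parts shows that the bias is now $O(\omega^{q-1})$. So $\nabla(\hat\pi_d-\pi_d)$ and $\nabla(\hat\mu_d-\mu_d)$ have $L^4$ norms at most $Cs/\omega$. It follows that $\|\nabla N_d\|_4\le Cs/\omega$ and $\|\nabla\hat\pi_d\|_4\le C/\omega$.

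The function $\Delta_d$ is Lipschitz, and $|\nabla\Delta_d|\le C(|\nabla N_d|+|N_d||\nabla\hat\pi_d|)$ a.e. Therefore, for a.e. $x$,
$$\|R(x)\|_2+\|\nabla R(x)\|_2\le Cs/\omega.\tag{12}$$

**Step 6 (the divergence theorem).** Choose $\lambda>0$ below the minimum of $v\cdot\nabla b$ on $\{b=0\}$, and replace $v$ by $fv/\max(v\cdot\nabla b,\lambda)$. The new field is still Lipschitz and tangent to the boundary. By compactness, $v\cdot\nabla b=f$ wherever $|b|$ is small enough. So $|v\cdot\nabla b-f|\le C|b|$ on $\mathcal X$.

For Lipschitz $\phi$ one has $\nabla\phi^+=1\{\phi\ge0\}\nabla\phi$ a.e. Also, the divergence theorem holds for Lipschitz fields on Lipschitz domains (see Evans and Gariepy, 2015, for both facts). Thus
$$\int_{\mathcal X}1\{\phi\ge0\}\operatorname{div}(\phi v)\,dx=\int_{\mathcal X}\operatorname{div}(\phi^+v)\,dx=0 .$$
Apply this to $\phi=b+R$ and to $\phi=b$, and subtract:
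$$\int_{\mathcal X}I\operatorname{div}\{(b+R)v\}\,dx=-\int_{\mathcal X}a\operatorname{div}(Rv)\,dx=:\Lambda .$$
Where $I\ne0$ we have $|b|\le|R|$, so there $\operatorname{div}\{(b+R)v\}$ is within $C(|R|+|\nabla R|)$ of $f$. Use Cauchy–Schwarz, (9), (12), the lower bound on $f$, and H7:
$$\big|P[EI]-E\Lambda\big|\le\frac{Cs}{\omega}P\big[\min(1,s/|b|)\big]\le\frac{Cs^2\ln n}{\omega}=o(n^{-1/2}).$$

Finally, let $a_\delta:=\min(b^+/\delta,1)$. For small $\delta>0$, the divergence theorem applied to $a_\delta Rv$ gives
$$-\int_{\mathcal X}a_\delta\operatorname{div}(Rv)\,dx=\frac1\delta\int_{\mathcal X}R\,1\{0<b<\delta\}f\,dx .$$
The mean of the right side is at most $C\sup|ER|$ in absolute value. Let $\delta\to0$ with $n$ fixed; (12) justifies dominated convergence. Then $E\Lambda=o(n^{-1/2})$ by (11), and $g_n=o(n^{-1/2})$ by (8). ■

### 7.3 Proof of Proposition 1

**The designs:** In both, $p=1$, $q=4$ and $c=1/2$, and the kernels are smooth and compactly supported. Let $X$, a fair coin $D$ and a standard normal $W$ be independent. Set
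$$Y_0=0,\qquad Y_1=\beta(X)+(2-J)W,$$
with the remaining ingredients as follows.

| | Design 1 | Design 2 |
|---|---|---|
| $X$ | uniform on $[-1,3]$ | $(J,X^c)$, uniform on $\{0,1\}\times[-1,2]$ |
| $\mathcal X$ | $[0,2]$ | $\{0,1\}\times[0,1]$ |
| $J$ | $1\{X\ge1\}$ | the discrete coordinate |
| $\beta(X)$ | $X$ | $J+X^c$ |
| $\omega,\ h,\ r$ | $n^{-2/5},\ n^{-1/24},\ 14$ | $n^{-1/5},\ n^{-1/10},\ 6$ |
| $s$ | $n^{-3/10}$ | $n^{-2/5}$ |

In each design $f$ and $\pi_1=f/2$ are constant near $\mathcal X$. On the trimmed population $\beta(X)$ is uniform on $[0,2]$, so $\gamma=1$.

Direct substitution verifies H1–H5 and BD's conditions AM, A0–A4, B3–B10 and B12. Here the smoothness in B7 is read on the support of $\beta(X)$, as AM(ii) requires. Their B11 follows from the uniform rate $O_p(s\sqrt{\ln n}+\omega^q)$ for kernel averages with such kernels and normal errors (Hansen, 2008). Their appendix lists no A5 or B6.

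Design 1 satisfies H6. Design 2 satisfies H7, and its bandwidths lie in the range that BD recommend.

**Proof.** We first show that $t=o_p(s)$. Lemma 1(b), with $w_n=L(b/h)\to0$ a.e., gives $P_n[S'(b)\Delta]=o_p(1/(h\sqrt n))$. This is $o_p(s)$ because $\omega\le h^2$ in both designs. The other terms on the right of (10) are $O_p(n^{-1/2})$. So $t=o_p(s)$.

Fix $u\ne0$ and let $x$ be the point of $\mathcal X$ with $b(x)=su$. For large $n$, $J=1\{u>0\}$ throughout the kernel window at $x$. In Design 1 this is because $\omega=o(s)$, and in Design 2 because windows stay within a cell.

Split $N_1(x)$ into the part containing $\beta(X_j)-\beta(x)$ and the part containing $W_j$. The first has mean zero and standard deviation $O(\omega s)$. Given all $(X_j,D_j)$, the second is centered normal with variance $(2-J)^2s^2\{\pi_1\int K^2+o_p(1)\}$. Also $\Delta_0=0$. With $\sigma^2:=\int K^2/\pi_1$, it follows that $R(x)/s$ converges in law to $N(0,4\sigma^2)$ if $u<0$ and to $N(0,\sigma^2)$ if $u>0$.

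Hence $EI(x)$ tends to $\Phi(u/(2\sigma))$ for $u<0$ and to $-\Phi(-u/\sigma)$ for $u>0$. By (9), it is dominated by $\min(1,C/u^2)$. Change variables to $u$ in (8):
$$\frac{g_n}{s}\to f\int_0^\infty\Big\{\Phi\Big(-\frac u{2\sigma}\Big)-\Phi\Big(-\frac u\sigma\Big)\Big\}\,du=\frac{f\sigma}{\sqrt{2\pi}}>0 .$$
Since $\sqrt n\,s=\omega^{-1/2}\to\infty$, (5) gives $\sqrt n(\rho_n-\rho)\to\infty$. By (4), $\sqrt n(\hat\rho-\rho_n)\to-\infty$ in probability. ■
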